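\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}

\title{Adaptation and Extinction Laws for a Ring of Spiking Neurons with Elephant Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a ring of \(N\) spiking neurons with Elephant-reinforced hard
thresholds, with memory parameter \(p<1\) and all reinforcement variables
started at one. Suppose that there is no external input, that every neuron
starts above threshold, and that the leakage rate is below the critical value
of the network without memory. We prove that the logarithm of the extinction
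time is asymptotic in probability to a constant multiple of \(\sqrt{\log N}\)
for \(p<3/4\), of \(\log N/\log\log N\) for \(p=3/4\), and of \(\log N\) for
\(p>3/4\), and we identify the three constants. Arbitrarily weak reinforcement
thus destroys the exponentially long lifetime of the network. Under sustained
Poisson input and at any positive leakage rate, we determine the order of the
mean spike count. For \(1/4<p<3/4\) this gives power-law adaptation: the mean
firing rate over \([t,2t]\) is of order \((t/\log^2t)^{-(3/2-2p)}\).
\end{abstract}

\section{Introduction}

A neuron that is stimulated for a long time usually fires less and less
\cite{BendaHerz}, and in cortical cells the effect of a spike on the firing
threshold can fade as a power of time \cite{Pozzorini}. Two questions arise
for any stochastic model of this phenomenon. Which law of adaptation does its
memory rule produce? What does that rule do to the activity that a network
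would otherwise sustain by itself?

Without adaptation, self-sustained activity has been studied in the framework
of Galves and L\"ocherbach \cite{GL}. Ferrari, Galves, Grigorescu and
L\"ocherbach \cite{FGGL} considered neurons on \(\ZZ\) which fire at rate one
when their potential is positive and lose their potential at rate \(\gamma\).
They found a critical value \(\gamma_c\in(0,\infty)\) below which activity
persists forever. Andr\'e \cite{Andre19,Andre23} established metastability of
the finite system for suitable leakage rates, and extinction times were
simulated in \cite{Romaro}. We call this system the no-memory network.

Najman, Papageorgiou and da Silveira \cite{NPS} gave each neuron the threshold
\(\alpha S^+\), where \(S\) is an Elephant random walk \cite{ST} with memory
parameter \(p\) that takes one step at each spike of the neuron. A related
model with reinforced synapses appears in \cite{Pap}. The theorems of
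\cite{NPS} concern non-explosion, conditional contraction and the replica
mean-field process. The two questions above are examined there by simulation,
on a ring of \(100\) neurons. The driven firing rate is fitted well by a power
law, although the authors point out that this does not establish an asymptotic
law. The simulated extinction time decreases with \(p\).

Here we answer both questions, for \(\alpha>0\), \(0\le p<1\) and the initial
reinforcement used in those simulations. Our main result,
Theorem~\ref{thm:extinction}, concerns the extinction time \(\tau_N\) of the
undriven ring, started with all neurons above threshold. Let
\(0<\gamma<\gamma_c\). A segment of \(\ell\) no-memory neurons then has mean
lifetime \(e^{(\kappa+o(1))\ell}\), where \(\kappa=\kappa(\gamma)>0\). We prove
that, in probability as \(N\to\infty\),
\begin{equation}\label{eq:main}
\log\tau_N\sim
\begin{cases}
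\sqrt{\dfrac{2\kappa\log N}{3-4p}},&0\le p<3/4,\\[3mm]
\dfrac{2\kappa\log N}{\log\log N},&p=3/4,\\[3mm]
\dfrac{\kappa\log N}{\log(1/q)},&3/4<p<1.
\end{cases}
\end{equation}
Here \(q\) is the probability that an Elephant random walk with first step
\(+1\) tends to \(-\infty\). Without memory, \(\log\tau_N\) is of order \(N\).
The right-hand side of \eqref{eq:main} does not involve \(\alpha\), so the
lifetime collapses however weak the reinforcement is. It increases with \(p\)
on \([0,3/4]\), which reverses the trend seen at \(N=100\). Under the same
assumptions, every neuron of the infinite network fires only finitely often,
and we find the logarithmic asymptotics of its firing rate.

Theorem~\ref{thm:adaptation} treats the driven network, for every
\(\gamma>0\) and uniformly in \(N\). The mean firing rate over \([t,2t]\) is of
order \((t/\log^2t)^{-(3/2-2p)}\) for \(1/4<p<3/4\), of order
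\(\sqrt{\log\log t/\log t}\) at \(p=3/4\), and of order one for \(3/4<p<1\).
There is a further transition at \(p=1/4\), below which the mean number of
spikes up to time \(t\) is only of order \(\log^2t\).

Both results come from one mechanism. Because of leakage, a threshold of order
\(\log T\) silences a neuron until time \(T\). A neuron can therefore keep
firing only if its walk makes a long negative excursion, which for \(p<3/4\)
has probability about \(T^{-(3/2-2p)}\). Without input, activity lasts until
time \(T\) when about \(\kappa^{-1}\log T\) consecutive neurons do this
together. Asking that the ring contain one such segment gives
\eqref{eq:main}. This resembles the rare-region picture of Griffiths phases in
disordered contact processes \cite{Noest,Vojta}. In our case, however, the
disorder is produced by the activity, and the dynamics is not monotone, since
an additional spike may raise a threshold. The main work is to exclude every
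other way of surviving, such as activity that travels along the ring or is
revived by neurons that seldom fire.

The tail of the first return time of the Elephant random walk was found by
Bertoin \cite{Bertoin} for \(p<3/4\), where the exponent \(3/2-2p\) and the
value \(1/4\) already appear, and by Fang \cite{Fang} for \(p=3/4\). Exit
times from symmetric intervals are studied in \cite{Qin,Mohamed}. We need
one-sided estimates that are uniform in a growing barrier. We derive them in
Section~\ref{sec:model} by combining optional stopping with a correlation
inequality, an idea used for independent increments in \cite{DSW}.
Section~\ref{sec:driven} treats adaptation. Section~\ref{sec:nomemory} adapts
known contact-process arguments to the no-memory network, and
Section~\ref{sec:extinction} proves \eqref{eq:main}.

\section{The reinforced network}\label{sec:model}

Neurons are indexed by \(\ZZ/N\ZZ\) with \(N\ge3\), or by \(\ZZ\), in which
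case we write \(N=\infty\). Neuron \(i\) has a potential \(V_i\), a
reinforcement variable \(S_i\) and a counter \(K_i\). We always assume
\[
\alpha>0,\qquad\gamma>0,\qquad 0\le p<1,\qquad
V_i(0)=v_0,\qquad S_i(0)=K_i(0)=1,
\]
where \(v_0\) is a nonnegative integer. The rate of external input is
\(\eta\ge0\). Positive constants \(c,C\) may depend on these parameters, but
never on \(N\), and \(f\asymp g\) means \(cg\le f\le Cg\).

\subsection{Graphical construction}

Put \(a=2p-1\). The Elephant random walk is the Markov chain with steps
\(\pm1\) defined by
\[
W(1)=1,\qquad
\PP\bigl(W(k+1)=s+1\mid W(k)=s\bigr)=\frac12+\frac{as}{2k}.
\]
Attach to each site \(i\) a copy \(W_i\) of this walk and three Poisson
processes, all independent: firing marks of rate \(1\), leak marks of rate
\(\gamma\), and input marks of rate \(\eta\). Set
\[
S_i(t)=W_i(K_i(t)).
\]
A leak mark at \(i\) resets \(V_i\) to zero, and an input mark adds one to
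\(V_i\). A firing mark at \(i\) is ignored unless \(V_i>\alpha S_i^+\). In that
case it produces a spike: \(V_i\) is reset to zero, and each of \(V_{i-1}\),
\(V_{i+1}\) and \(K_i\) increases by one. For finite \(N\) this is the model of
\cite{NPS}. The construction also works on \(\ZZ\), because on a bounded time
interval the sites without firing marks cut the line into finite pieces.

The mean firing rate is
\[
\beta(t)=\PP\bigl(V_0(t)>\alpha S_0^+(t)\bigr),
\qquad\text{so that}\qquad
\EE[K_0(t)-1]=\int_0^t\beta(s)\,ds .
\]
For an integer \(L\ge2\), let \(\sigma_L=\inf\{k:W(k)=L\}\), and let
\(\sigma_L^i\) be the corresponding time for \(W_i\).

\begin{lemma}\label{lem:ceiling}
For all \(T\ge0\) and \(L\ge2\),
\[
\PP\bigl(K_i(T)>\sigma_L^i\bigr)\le C(1+T)e^{-cL}.
\]
\end{lemma}

\begin{proof}
The event requires a spike with \(S_i=L\), hence \(V_i>\alpha L\) at some time
in \([0,T]\). The leak marks at \(i\) divide the time axis into intervals. On
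each of them, \(V_i-v_0\) is at most the number of input marks at \(i\) and
firing marks at \(i\pm1\) in that interval. Given the past at the start of the
interval, this number is at least \(h\) with probability
\(\bigl((2+\eta)/(2+\eta+\gamma)\bigr)^h\). The expected number of intervals
starting in \([0,T]\) is \(1+\gamma T\).
\end{proof}

The lemma bounds the spike counts, which are strongly dependent, by the
independent variables \(\sigma_L^i\).

\subsection{Estimates for the reinforcement variable}

Let \(g_k=\Gamma(k)/\Gamma(k+a)\), with \(g_1=0\) if \(p=0\). Then
\(g_k\asymp k^{-a}\) for \(k\ge2\), and \(M_k=g_kW(k)\) is a martingale whose
increment \(M_k-M_{k-1}\) has conditional variance at most \(g_k^2\). Put
\[
\theta=\frac32-2p,\qquad
b_n=\begin{cases}n^{\theta},&p<3/4,\\ \sqrt{\log n},&p=3/4.\end{cases}
\]
We use two known facts. For \(p\le3/4\), \(M_n/b_n\) converges in law to a
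nondegenerate centred Gaussian variable \cite{BB,Bercu}. For \(3/4<p<1\),
\(W(n)/n^a\) converges almost surely to a variable \(Z\) \cite{BB,Bercu},
which has a positive density on \(\mathbb R\) \cite[Theorem~1.3]{GLR}. In the
latter case
\[
q:=\PP(W(n)\to-\infty)=\PP(Z<0)\in(0,1).
\]
Since \(\PP(W(n)<0)>0\) for \(n\ge3\), the first fact and the variance bound
give
\begin{equation}\label{eq:moments}
\EE M_n^2\le Cb_n^2,\qquad \EE M_n^-\asymp b_n
\qquad(p\le3/4,\ n\ge3).
\end{equation}

\begin{proposition}\label{prop:walk}
Let \(L\ge2\).
\begin{enumerate}
\item[(i)] If \(p\le3/4\) and \(3\le k\le n\), then
\(\PP(W<0\text{ on }[k,n])\ge c\,b_k/b_n\).
\item[(ii)] If \(p\le3/4\) and \(n\ge L^2\), then
\(\PP(\sigma_L>n)\le C\,b_{L^2}/b_n\).
\item[(iii)] If \(p<3/4\), then \(\PP(\sigma_L\le n)\le Cn/L^2\).
\item[(iv)] The number \(G_L=\#\{k<\sigma_L:W(k)\ge0\}\) satisfies
\(\PP(G_L\ge8L^3)\le2^{-L}\).
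\item[(v)] There is \(k_0\ge2\) such that
\(\PP(W(k)\ge\sqrt k\text{ for }k_0\le k\le n)\ge n^{-C}\) for all
\(n\ge k_0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Generate the walk from independent uniform variables \(U_k\), stepping up from
\(s\) at time \(k\) when \(U_k>\frac12-\frac{as}{2k}\). Any two possible
positions at time \(k\) have the same parity, so two trajectories cannot cross
without meeting. Each \(W(k)\) is therefore a nondecreasing function of the
uniform variables. By Harris' inequality, two increasing functionals of \(W\)
are positively correlated, and so are two decreasing ones.

\medskip\noindent
\textbf{Proof of (i).}
The process \(Y_j=M_j^-\mathbf 1_{\{W<0\text{ on }[k,j]\}}\), \(j\ge k\), is a
martingale, since the walk cannot jump over zero. Thus
\(\EE Y_j\asymp b_k\). Harris' inequality gives
\(\EE Y_j\ge\EE M_j^-\,\PP(Y_j>0)\), so that \(\PP(Y_j>0)\le Cb_k/b_j\). Hence
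\[
\EE Y_n^2\le Cb_k^2+C\sum_{j=k}^{n-1}g_{j+1}^2\frac{b_k}{b_j}\le Cb_kb_n .
\]
The claim follows from \(\PP(Y_n>0)\ge(\EE Y_n)^2/\EE Y_n^2\).

\medskip\noindent
\textbf{Proof of (ii).}
Write \(\sigma=\sigma_L\) and \(e(n)=\EE g_{\sigma\wedge n}\). Optional
stopping gives \(\EE M_{\sigma\wedge n}=g_1\ge0\). Together with Harris'
inequality, this yields
\begin{equation}\label{eq:stopping}
c\,b_n\PP(\sigma>n)\le\EE[M_n^-;\sigma>n]\le\EE M_{\sigma\wedge n}^+\le Le(n).
\end{equation}
It remains to show that \(Le(n)\le Cb_{L^2}\). Note that
\(Lg_{L^2}\le Cb_{L^2}\). If \(a\ge0\), then \(g\) is nonincreasing, and Doob's
inequality gives
\[
Le(n)\le Lg_{L^2}+\EE\max_{k\le L^2}|M_k|\le Cb_{L^2}.
\]
If \(a<0\), then \(g\) and \(e\) are nondecreasing, and \eqref{eq:stopping}
gives
\[
e(2n)\le e(n)+g_{2n}\PP(\sigma>n)\le e(n)\bigl(1+CLn^{-1/2}\bigr).
\]
Iterating from \(e(L^2)\le g_{L^2}\), we get \(e(n)\le Cg_{L^2}\) for all
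\(n\).

\medskip\noindent
\textbf{Proof of (iii).}
If \(a\ge0\), the event implies \(\max_{k\le n}M_k\ge g_nL\), and Doob's
inequality applies. If \(a<0\), stop the supermartingale \(W(k)^2-k\) at
\(\sigma_L\wedge n\).

\medskip\noindent
\textbf{Proof of (iv).}
Let \(k\ge4L^2\). Given \(W(k)=s\), the expected increment of \((W^+)^2\) is
\(0\) if \(s<0\), is \(1/2\) if \(s=0\), and is \(1+2as^2/k\ge1/2\) if
\(0<s<L\). From any such time and state, the expected number of visits to
\([0,L)\) before hitting \(L\) is therefore at most \(2L^2\). By Markov's
inequality and the strong Markov property,
\(\PP(G_L\ge4L^2(j+1))\le2^{-j}\). Take \(j=L\).

\medskip\noindent
\textbf{Proof of (v).}
Given the walk up to time \(m\ge2\), Doob's inequality shows that
\(\max_{m\le k\le2m}|M_k-M_m|\le C_1g_m\sqrt m\) with probability at least
\(1/2\). If in addition \(W(m)\ge C_2\sqrt m\), with \(C_2\) large, then
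\(W(k)\ge\sqrt k\) on \([m,2m]\). By the limit theorems quoted above,
\(\PP(W(m)\ge C_2\sqrt m)\ge c\) for all \(m\ge k_0\). Cover \([k_0,n]\) by at
most \(\log_2n\) intervals \([m,2m]\) and apply Harris' inequality.
\end{proof}

\section{Firing-rate adaptation under sustained input}\label{sec:driven}

Define
\[
\psi(t)=
\begin{cases}
\bigl(t/\log^2t\bigr)^{-(3/2-2p)},&p<3/4,\\[1mm]
\sqrt{\log\log t/\log t},&p=3/4,\\[1mm]
1,&3/4<p<1.
\end{cases}
\]

\begin{theorem}\label{thm:adaptation}
Let \(\eta>0\). For all large \(t\), uniformly in \(3\le N\le\infty\), we have
\(\beta(t)\ge c\,\psi(t)\) and
\begin{equation}\label{eq:count}
\int_0^t\beta(s)\,ds\asymp
\begin{cases}
\log^2t,&0\le p<1/4,\\
\log^3t,&p=1/4,\\
t\,\psi(t),&1/4<p<1.
\end{cases}
\end{equation}
In particular, for \(1/4<p<1\),
\[
\boxed{\ \frac1t\int_t^{2t}\beta(s)\,ds\asymp\psi(t).\ }
\]
For every \(p<3/4\), the ratio \(K_0(t)/\log^2t\) and its reciprocal are tight
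as \(t\to\infty\).
\end{theorem}

\begin{proof}
\textbf{Step 1: Upper bounds.}
Take \(L=\lceil C_1\log t\rceil\), with \(C_1\) so large that
\(\PP(K_0(t)>\sigma_L^0)\le t^{-2}\) by Lemma~\ref{lem:ceiling}. The spike
count \(K_0(t)-1\) is also bounded by a Poisson variable of mean \(t\). Hence
\[
\EE[K_0(t)-1]\le\EE[\sigma_L\wedge2t]+o(1).
\]
This suffices for \(p>3/4\). For \(p\le3/4\),
Proposition~\ref{prop:walk}(ii) gives
\[
\EE[\sigma_L\wedge2t]\le L^2+Cb_{L^2}\sum_{L^2\le n\le2t}\frac1{b_n}.
\]
The upper bounds in \eqref{eq:count} follow on distinguishing the cases
\(\theta>1\), \(\theta=1\) and \(\theta<1\). For \(p<3/4\) we also have
\(\PP(\sigma_L>xL^2)\le Cx^{-\theta}\) for \(x\ge1\), so \(K_0(t)/\log^2t\) is
tight.

\medskip\noindent
\textbf{Step 2: Low thresholds are crossed quickly.}
Now take \(L=\lfloor c_1\log t\rfloor\) and \(h=\lfloor\alpha L\rfloor+1\).
Divide \([0,t-1]\) into slots of length \(h+1\). Call a slot successful if, at
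site \(0\), it contains no leak mark, an input mark in each of its first \(h\)
unit intervals, and a firing mark in the last one. If \(S_0\le L\) at the start
of a successful slot, then neuron \(0\) fires during that slot, whatever its
neighbours do.

Slots are successful independently, each with probability at least
\(c^{h+1}\). This exceeds \(t^{-1/2}\) if \(c_1\) is small. So, with
probability tending to one, there are at least \(L^2\) successful slots, and
then
\begin{equation}\label{eq:reach}
K_0(t-1)\ge\sigma_L^0\wedge L^2 .
\end{equation}
For \(p<3/4\), Proposition~\ref{prop:walk}(iii) now shows that
\(\log^2t/K_0(t)\) is tight.

\medskip\noindent
\textbf{Step 3: Lower bounds.}
Keep \(L\) as in Step 2 and put \(n=\lceil2t\rceil+1\). If \(p<3/4\), let
\(k=\lfloor c_2L^2\rfloor\), with \(c_2<1\) so small that
\(\PP(\sigma_L>k)\ge1/2\). If \(p\ge3/4\), let \(k=L-1\), so that
\(\sigma_L>k\) always holds. The event
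\[
E=\{\sigma_L^0>k\}\cap\{W_0<0\text{ on }[k,n]\}
\]
has probability at least \(c\,\psi(t)\). For \(p\le3/4\) this follows from
Harris' inequality and Proposition~\ref{prop:walk}(i). For \(p>3/4\) it
follows from \(q>0\).

Consider also the following event for the marks at site \(0\). In \([0,t-1]\)
there are at least \(L^2\) successful slots and at most \(2t\) firing marks. In
\((t-1,t]\) there is an input mark and no mark of another kind. This event is
independent of \(E\) and has probability at least \(c\). When both occur,
\eqref{eq:reach} gives \(k\le K_0(t)\le n\), so \(S_0(t)<0<V_0(t)\). Thus
\(\beta(t)\ge c\,\psi(t)\).

Integration gives the lower bounds for \(p\ge1/4\). For \(p<1/4\),
\eqref{eq:reach} shows that \(K_0(t)\ge k\asymp\log^2t\) with probability at
least \(1/2-o(1)\).
\end{proof}

For \(1/4<p<3/4\), a typical neuron has fired of order \(\log^2t\) times by
time \(t\), while the mean count grows as a power of \(t\). The power law is
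therefore carried by a shrinking minority of neurons.

\section{The no-memory network}\label{sec:nomemory}

From now on \(\eta=0\). When all thresholds vanish, only the set of sites with
positive potential matters. On an interval \(B\subset\ZZ\), it evolves as
follows. A leak mark at \(i\) removes \(i\). A firing mark at an occupied site
\(i\) removes \(i\) and adds its neighbours in \(B\). We call this the
\emph{no-memory process on \(B\)}, and write \(\xi_t^A\) for its state when it
starts from \(A\).

A \emph{path in \(B\)} is a right-continuous function \(x\) from a time
interval to \(B\) that meets no leak mark, and that jumps, to a neighbouring
site, exactly at those times \(t\) at which there is a firing mark at
\((x(t-),t)\). Then \(\xi_t^A\) is the set of endpoints at time \(t\) of paths
from \(A\times\{0\}\). In particular, the process is additive in \(A\) and
monotone in \(B\). Two paths cannot exchange their order without meeting, and
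at a meeting point one may switch from one to the other.

The critical value of \cite{FGGL} is
\[
\gamma_c=\sup\Bigl\{\gamma:\inf_{t\ge0}\PP(0\in\xi_t^{\ZZ})>0
\text{ for the process on }\ZZ\Bigr\}\in(0,\infty);
\]
see Corollary~1 and Theorem~3 there. Let \(\mathcal T_\ell\) be the extinction
time of the process on an interval of \(\ell\) sites, started full, and let
\(m_\ell=\EE\mathcal T_\ell\). Restarting from the full interval at regular
times, and using monotonicity, gives
\begin{equation}\label{eq:tails}
\PP(\mathcal T_\ell\le t)\le\frac t{m_\ell},
\qquad
\PP(\mathcal T_\ell>t)\le2^{-\lfloor t/(2m_\ell)\rfloor}.
\end{equation}
The process dies within one unit of time if every site has a leak mark and no
firing mark. Hence
\begin{equation}\label{eq:kill}
\PP(\mathcal T_\ell\le1)\ge e^{-C\ell},\qquad m_\ell\le e^{C\ell}.
\end{equation}

\subsection{Survival}

The next lemma is the edge-speed argument of Durrett and of Durrett and
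Griffeath \cite{Durrett80,DG,Durrett84}. We claim no novelty for it, and give
the proof to check that it applies here.

\begin{lemma}\label{lem:survival}
If \(\gamma<\gamma_c\), the process on \(\ZZ\) started from one site survives
with positive probability, and \(\liminf_\ell\ell^{-1}\log m_\ell>0\).
\end{lemma}

\begin{proof}
\textbf{Step 1: The edge speed is positive.}
Let \(r_t^A=\max\xi_t^A\) and \(r_t=r_t^{(-\infty,0]}\). The edge moves to the
right by unit steps at rate one. The subadditive ergodic theorem, applied as in
\cite[Section~VI.2]{Liggett}, gives
\[
\frac{r_t}t\longrightarrow\nu(\gamma):=\inf_{s>0}\frac{\EE r_s}s
\qquad\text{almost surely.}
\]
Choose \(\gamma'>\gamma\) for which \(\inf_t\PP(0\in\xi_t^{\ZZ})>0\). By
reflection symmetry, \(\inf_t\PP(r_t\ge0)>0\) at \(\gamma'\), so
\(\nu(\gamma')\ge0\).

For an infinite set \(A\subset(-\infty,-1]\), additivity gives
\begin{equation}\label{eq:edge}
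\EE\bigl[r_t^{A\cup\{0\}}-r_t^A\bigr]
=\EE\bigl(r_t^{\{0\}}-r_t^A\bigr)^+
\ge\EE\bigl(r_t^{\{0\}}-r_t^{(-\infty,-1]}\bigr)^+=1 .
\end{equation}
Couple two leakage rates \(\gamma_1<\gamma_1+\delta\le\gamma'\) by adding leak
marks. While the two edges agree, an added mark hits the edge at rate
\(\delta\). They therefore separate before time \(t\) with probability at least
\(1-e^{-\delta t}\). Applying \eqref{eq:edge} at the first separation time
shows that the two values of \(\EE r_t\) differ by at least
\(1-e^{-\delta t}\). Subdividing \([\gamma,\gamma']\) and letting
\(\delta\to0\), we obtain \(\nu:=\nu(\gamma)\ge\gamma'-\gamma>0\).

\medskip\noindent
\textbf{Step 2: Paths close to a line.}
Extend the marks to negative times. Let \(\widehat r_s\) be the largest \(z\)
for which there is a path from \((-z,-s)\) to \([0,\infty)\times\{0\}\). This
backward edge is also subadditive, and by translation it has the same law as
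\(r_s\) for each \(s\). Hence \(\widehat r_s/s\to\nu\) almost surely.

Fix \(\varepsilon>0\). With probability tending to one as \(t\to\infty\), we
have \(r_t\ge(\nu-\varepsilon)t\) and \(r_s\le\nu s+\varepsilon t\) for all
\(s\le t\). By the result for the backward edge, with probability tending to
one every path with \(x(t)\ge(\nu-\varepsilon)t\) satisfies
\(x(s)\ge\nu s-2\varepsilon t\) for \(0\le s\le t\). A path from
\((-\infty,0]\times\{0\}\) to \((r_t,t)\) then stays within \(2\varepsilon t\)
of the line \(s\mapsto\nu s\). By symmetry, the same is true for speed
\(-\nu\).

\medskip\noindent
\textbf{Step 3: Comparison with oriented percolation.}
For \(j+n\) even, draw two broken lines from the space--time point
\((j\nu R,3nR)\). The first has speed \(\nu\) for time \(R\) and then speed
\(-\nu\) for time \(2R\). The second has speed \(\nu\) for time \(2R\) and then
speed \(-\nu\) for time \(R\). They end at the points associated with
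\((j\mp1,n+1)\). Prolong each of the four segments by time \(R/3\) at both
ends. Call \((j,n)\) open if each prolonged segment is followed by some path to
within distance \(\nu R/10\).

These events have a finite range of dependence that does not depend on \(R\),
and by Step 2 their probability tends to one as \(R\to\infty\). By \cite{LSS},
they dominate independent oriented site percolation with parameter as close to
one as we wish. Along an open oriented path, consecutive segments have opposite
speeds. The corresponding paths meet within time \(R/3\) of the corner, so they
can be concatenated. For parameter close to one, oriented percolation has an
infinite path from the origin with positive probability. It also has a path of
length \(e^{cn}\) inside a strip of width \(n\), with probability tending to
one \cite{Durrett84,DS}. These two facts give the two assertions.
\end{proof}

\subsection{Spreading and the exponential rate}

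A \emph{sweep} of a finite interval \(B\) with \(|B|\ge2\) is a path in \(B\)
that visits the left end, then the right end, and then jumps once more. A sweep
jumps from every site of \(B\). It also meets every other path in \(B\) defined
on the same time interval. Consequently, once a sweep from \((x,s)\) is
complete, the processes started at time \(s\) from \(\{x\}\) and from \(B\)
coincide.

\begin{lemma}\label{lem:sweep}
Let \(\gamma<\gamma_c\). There is \(C_0\) such that, with
\(u_\ell=\lceil e^{C_0\sqrt\ell}\,\rceil\), the following holds. If
\(2\le|B|\le\ell\) and \(x\in B\), then with probability at least \(1/u_\ell\)
there is a sweep of \(B\) from \((x,0)\) that is complete by time \(u_\ell\).
\end{lemma}

\begin{proof}
Let \(\rho>0\) be the survival probability from one site, and put
\(k=\lceil\sqrt\ell\,\rceil\). By \eqref{eq:tails} and \eqref{eq:kill}, if
\(C\) is large, the process started from \(0\) stays alive inside \((-k,k)\)
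until time \(e^{Ck}\) with probability at most \(\rho/2\). So, by symmetry,
with probability at least \(\rho/4\) a path in \([-k,k]\) goes from \((0,0)\)
to the site \(k\) by time \(e^{Ck}\). Call this a long move.

Travel first to the left end of \(B\) and then to the right end. Attempt a long
move in the required direction whenever the current site is at distance at
least \(k\) from both ends. Otherwise attempt a single jump within one unit of
time, which succeeds with probability at least \(c\). A sweep needs at most
\(2k\) long moves and \(4k+1\) single jumps. By the strong Markov property, all
attempts succeed with probability at least \(e^{-C'k}\), and they take time at
most \(e^{C'k}\).
\end{proof}

For the contact process, the following limit is due to Durrett and Schonmann
\cite{DS}. We use the supermultiplicativity method of Schapira and Valesin
\cite{SV1,SV2}.

\begin{proposition}\label{prop:kappa}
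If \(\gamma<\gamma_c\), the limit
\[
\kappa=\kappa(\gamma)=\lim_{\ell\to\infty}\frac{\log m_\ell}{\ell}
\]
exists and belongs to \((0,\infty)\).
\end{proposition}

\begin{proof}
Let \(|B|=\ell\ge2\), \(w=\ell^2u_\ell^2\) and
\(d=\PP(\mathcal T_\ell\le2w)\). Attempting a sweep from an occupied site in
each of \(\ell^2u_\ell\) successive time intervals gives, for every
\(A\subset B\),
\[
\PP\bigl(\xi_w^A\ne\emptyset,\ \xi_w^A\ne\xi_w^B\bigr)\le e^{-\ell^2}.
\]
For \(j\ge1\), compare with the process restarted from \(B\) at time
\((j-1)w\). Using \eqref{eq:kill}, we get
\[
\PP\bigl(jw<\mathcal T_\ell\le(j+1)w\bigr)\le d+e^{-\ell^2}\le Cd .
\]
Thus \(\PP(\mathcal T_\ell\le jw)\le Cjd\) for all \(j\ge1\). Together with
\(m_\ell\ge m_1\), this gives \(m_\ell\ge c/d\).

If \(\ell=\ell_1+\ell_2\), the process on \(B\) contains two independent
processes on intervals of lengths \(\ell_1\) and \(\ell_2\). By
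\eqref{eq:tails}, \(d\le4w^2/(m_{\ell_1}m_{\ell_2})\). Hence
\[
\log m_{\ell_1+\ell_2}\ge\log m_{\ell_1}+\log m_{\ell_2}-C\sqrt{\ell_1+\ell_2}.
\]
By the theorem of de Bruijn and Erd\H os \cite{dBE}, a sequence that is
superadditive up to an increasing error \(f\) with
\(\sum f(\ell)/\ell^2<\infty\) has a limiting growth rate. This rate is finite
by \eqref{eq:kill} and positive by Lemma~\ref{lem:survival}.
\end{proof}

\section{Extinction in the undriven network}\label{sec:extinction}

In this section \(\eta=0\), \(0<\gamma<\gamma_c\) and \(v_0>\alpha\). If the
last condition fails, no spike ever occurs. Let
\[
\tau_N=\inf\{t\ge0:V_i(t)=0\text{ for all }i\}
\]
and
\[
\Phi(T)=\frac{\log T}{\kappa}\,I(T),\qquad
I(T)=
\begin{cases}
(\frac32-2p)\log T,&p<3/4,\\[1mm]
\frac12\log\log T,&p=3/4,\\[1mm]
\log(1/q),&3/4<p<1.
\end{cases}
\]

\begin{theorem}\label{thm:extinction}
Let \(\eta=0\), \(0<\gamma<\gamma_c\), \(0<\alpha<v_0\) and \(0\le p<1\).
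\begin{enumerate}
\item[(i)] On the ring, as \(N\to\infty\),
\[
\boxed{\ \frac{\Phi(\tau_N)}{\log N}\longrightarrow1
\quad\text{in probability.}\ }
\]
Equivalently, \eqref{eq:main} holds.
\item[(ii)] On \(\ZZ\), every neuron fires finitely many times almost surely,
and
\[
\beta(t)=\exp\bigl\{-(1+o(1))\Phi(t)\bigr\}\qquad\text{as }t\to\infty.
\]
\end{enumerate}
\end{theorem}

We first prove two local estimates.

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
Let \(D=\lceil\exp\{(\log\log T)^3\}\rceil\). As \(T\to\infty\), uniformly in
\(2D+3\le N\le\infty\),
\[
\PP\bigl(V_0(t)>0\text{ for some }t\in[T/2,T]\bigr)\le e^{-(1-o(1))\Phi(T)}.
\]
\end{proposition}

\begin{proof}
Put \(L=\lceil\log^3T\rceil\). Call an event \emph{negligible} if its
probability is \(O(e^{-cL})\). Since \(\Phi(T)=O(\log^2T)\), we may discard
\(T^{O(1)}\) negligible events. Note that \(D=T^{o(1)}\).

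\medskip\noindent
\textbf{Step 1: Few spikes are fired with nonnegative reinforcement.}
Call a spike of neuron \(i\) \emph{exceptional} if \(S_i\ge0\) just before it.
By Lemma~\ref{lem:ceiling}, outside a negligible event,
\begin{equation}\label{eq:budget}
K_i(T)\le\sigma_L^i\qquad\text{for all }|i|\le D.
\end{equation}
By Proposition~\ref{prop:walk}(iv), outside a further negligible event, the
number of exceptional spikes in \([-D,D]\times[0,T]\) is at most
\(8L^3(2D+1)=T^{o(1)}\).

\medskip\noindent
\textbf{Step 2: Construction of walls.}
A \emph{wall} is a neuron that does not fire during \([0,T]\). We show that,
outside a negligible event, both \([-D,-1]\) and \([1,D]\) contain a wall.

We first realize the marks in a convenient way. Give each site a Poisson clock
of rate \(1+\gamma\) and two independent sequences of independent labels. Each
label is ``leak'' with probability \(\gamma/(1+\gamma)\) and ``firing''
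otherwise. When the clock at \(j\) rings, use the next label of the first
sequence if \(V_j>0\), and the next label of the second sequence if \(V_j=0\).
The choice of sequence is predictable. The resulting marks and the walks
therefore have the joint law of Section~\ref{sec:model}.

Let \(k_0\) be as in Proposition~\ref{prop:walk}(v). Choose an integer
\(n_*\ge k_0\) such that
\[
\alpha\sum_{k=k_0}^{n}\sqrt k\ge v_0+4n\qquad\text{for all }n>n_*,
\]
and put \(R=\lceil2\log_2L\rceil\). Call a block
\([j-R-1,j+R+1]\subset[-D,D]\) \emph{favourable} if
\begin{itemize}
\item \(W_i(k)\ge\sqrt k\) for all \(k_0\le k\le L^2\) and all \(i\) in the
block;
\item the first \(2n_*+1\) labels of the first sequence at \(j\) are leaks.
\end{itemize}
Disjoint blocks are favourable independently, each with probability at least
\(\exp\{-C(\log\log T)^2\}\). So the probability that \([1,D]\) contains no
favourable block is at most \(e^{-\sqrt D}\) for large \(T\), which is
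negligible. The same holds for \([-D,-1]\).

We claim that, under \eqref{eq:budget}, the centre \(j\) of a favourable block
is a wall. Let \(n_i=K_i(T)-1\) be the number of spikes of neuron \(i\). For
\(i\) in the block we have \(\sigma_L^i\le L^2\), so \(n_i<L^2\). The \(k\)-th
spike of \(i\) removes more than \(\alpha W_i(k)^+\) units from \(V_i\), while
the total potential supplied to \(i\) is \(v_0+n_{i-1}+n_{i+1}\). Therefore
\[
\alpha\sum_{k=k_0}^{n_i}\sqrt k\le v_0+n_{i-1}+n_{i+1}.
\]
If \(n_i>n_*\), it follows that a neighbour of \(i\) fires at least \(2n_i\)
times. If \(n_{j-1}\) or \(n_{j+1}\) exceeded \(n_*\), then \(R\) applications
of this fact would give a site of the block with at least \(2^R\ge L^2\)
spikes, which is impossible.

Thus \(j\) receives at most \(2n_*\) units of potential before time \(T\).
After a leak, its clock can find \(V_j>0\) again only if a new unit has
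arrived. So only the first \(2n_*+1\) labels of the first sequence at \(j\) can
be used before time \(T\). They are all leaks, and \(j\) is a wall.

\medskip\noindent
\textbf{Step 3: A surviving no-memory process uses a long segment.}
Fix \(\varepsilon\in(0,1/4)\) and set
\[
\Delta=T^{1-\varepsilon},\qquad
\ell=\Bigl\lfloor\frac{(1-2\varepsilon)\log T}{\kappa}\Bigr\rfloor,\qquad
u=u_\ell=T^{o(1)}.
\]
Consider the times \(s\in\{0,\Delta,2\Delta,\ldots\}\) with
\(s+\Delta\le T/2\). For each such \(s\), and each maximal interval \(B\) of
\(\{|i|\le D:S_i(s)<0\}\), let \(\zeta^{s,B}\) be the no-memory process on
\(B\) started at time \(s\) from \(\{i\in B:V_i(s)>0\}\). It is driven by the
marks after \(s\), which are independent of \(B\) and of the starting set. We
claim that, outside a negligible event, the following holds for all \(s\) and
\(B\):
\begin{quote}
\((*)\) If \(\zeta^{s,B}\) is alive at time \(s+\Delta/2\), then by that time
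some \(\ell\) consecutive sites of \(B\) have each fired at least
\(T^{1-2\varepsilon}\) times in \(\zeta^{s,B}\).
\end{quote}

If \(|B|<\ell\), survival is itself negligible by \eqref{eq:tails}, because
\(m_\ell=T^{1-2\varepsilon+o(1)}\). If \(|B|\ge\ell\), take
\(n=\lfloor\Delta/(2u)\rfloor\) successive time slots of length \(u\). At the
start of each slot, if the process is alive, choose an occupied site and a
subinterval of \(B\) of length \(\ell\) containing it. By
Lemma~\ref{lem:sweep}, this subinterval is swept from that site during the slot
with conditional probability at least \(1/u\). The probability of surviving
with fewer than \(n/(2u)\) such sweeps is at most \(e^{-n/(8u)}\), which is
negligible. Otherwise, some subinterval is swept at least
\[
\frac{n}{2u(2D+1)}=T^{1-\varepsilon-o(1)}
\]
times, and each sweep makes all of its sites fire. This proves \((*)\).

Discarding further negligible events, we may also assume that every site of
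\([-D,D]\) has a leak mark in each of the intervals
\((s+\Delta/2,s+\Delta]\).

\medskip\noindent
\textbf{Step 4: Conclusion.}
Work outside the discarded events, and suppose that \(V_0(t)>0\) for some
\(t\in[T/2,T]\). Let \(J\ni0\) be the set of sites strictly between two walls
given by Step 2. No potential enters \(J\) before time \(T\). Hence \(V\) does
not vanish identically on \(J\) at any time in \([0,T/2]\).

There are \(\lfloor T^\varepsilon/2\rfloor\) intervals \((s,s+\Delta]\). By
Step 1, one of them contains no exceptional spike in \([-D,D]\). During this
interval, the neurons with \(S_i(s)\ge0\) do not fire. The neurons with
\(S_i(s)<0\) keep threshold zero, since a step from \(0\) to \(1\) would
require an exceptional spike. On each maximal interval \(B\subset J\), the set
of neurons with positive potential is therefore exactly \(\zeta^{s,B}\).

If all these processes were dead at time \(s+\Delta/2\), there would be no
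spike in \(J\) during \((s+\Delta/2,s+\Delta]\), and the leak marks would empty
\(J\). So one of them is alive. By \((*)\) and \eqref{eq:budget}, there are
\(\ell\) consecutive sites in \([-D,D]\) with
\(\sigma_L^i>n':=\lfloor T^{1-2\varepsilon}\rfloor\). Since the walks are
independent, this has probability at most
\[
(2D+1)\,\PP(\sigma_L>n')^{\ell}.
\]
For \(p\le3/4\) we use Proposition~\ref{prop:walk}(ii). For \(p>3/4\) we use
\(\PP(\sigma_L>n')\le\PP(W(n')<L)\to q\), which holds because \(Z\) has no atom
at zero. In all cases,
\[
\PP(\sigma_L>n')\le\exp\{-(1-2\varepsilon-o(1))I(T)\}.
\]
As \(\log D=o(\Phi(T))\), the resulting bound is
\(\exp\{-((1-2\varepsilon)^2-o(1))\Phi(T)\}\). Let \(\varepsilon\to0\).
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Let \(\delta>0\). For all large \(T\) there are \(\ell\le C\log T\) and an
event \(E\), determined by the marks and walks at the sites \(1,\ldots,\ell\),
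such that
\[
\PP(E)\ge e^{-(1+\delta)\Phi(T)}.
\]
On \(E\), for every \(N>\ell\), some \(i\in[1,\ell]\) satisfies
\(V_i(T)>\alpha S_i^+(T)\).
\end{proposition}

\begin{proof}
The following observation replaces monotonicity. Suppose that all neurons of an
interval have threshold zero during some period. Then a path in that interval
which starts at a neuron with positive potential stays on neurons with positive
potential, and each of its jumps is a spike. This is true whatever happens
outside the interval.

Forcing all \(\ell\) neurons to lose their initial threshold would cost a
factor \(e^{-C\ell}\), which would change the constant when \(p>3/4\). We force
this only on a small seed, and let the seed recruit the other neurons one by
one.

\medskip\noindent
\textbf{Step 1: The walks.}
Fix \(\varepsilon\in(0,1/2)\) and an integer \(H\ge2\). Put
\[
\ell=\Bigl\lceil\frac{(1+\varepsilon)\log T}{\kappa}\Bigr\rceil,\quad
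\ell_0=\lceil\varepsilon\ell\rceil,\quad
u=u_\ell,\quad n=\lceil2T\rceil+1,\quad h=\lfloor\alpha H\rfloor+1 .
\]
The seed is \([1,\ell_0]\). Let \(E_W\) be the event that \(W_i\le0\) on
\([2,n]\) for \(1\le i\le\ell_0\), and \(W_i\le0\) on \([H,n]\) for
\(\ell_0<i\le\ell\). With \(\pi_H(n)=\PP(W\le0\text{ on }[H,n])\), we have
\[
\PP(E_W)=\pi_2(n)^{\ell_0}\,\pi_H(n)^{\ell-\ell_0}.
\]

\medskip\noindent
\textbf{Step 2: The marks.}
Let \(E_0\) be the event that during \([0,1]\) each seed site has exactly one
firing mark and no leak mark. Its probability is \(e^{-(1+\gamma)\ell_0}\). On
\(E_0\), let \(x\) be a neighbour, within the seed, of the site carrying the
last of these marks. Let \(\zeta\) be the no-memory process on the seed,
started from \(\{x\}\) at time \(1\).

Put \(t_j=1+(j-\ell_0)u^2(u+1)\), so that \(t_{\ell+1}=T^{o(1)}\). For
\(\ell_0\le j\le\ell\), stage \(j\) is the interval \([t_j,t_{j+1}]\), divided
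into \(u^2\) slots of length \(u+1\). If \(\zeta\) is alive at the start of a
slot, let \(y\) be its leftmost site at that moment, and define success as
follows.
\begin{itemize}
\item A slot of stage \(j<\ell\) succeeds if the no-memory process on
\([1,j]\) started from \(y\) reaches \(j\) within time \(u\), and if, in the
unit of time after its first arrival, the marks at \(j-1,j,j+1\) are exactly
\(2h\) firing marks, in the order
\[
j,\ j-1,\ j,\ \ldots,\ j-1,\ j,\ j+1 .
\]
\item A slot of stage \(\ell\) succeeds if \([1,\ell]\) is swept from \(y\)
during the slot.
\end{itemize}
By Lemma~\ref{lem:sweep}, while \(\zeta\) is alive each slot succeeds with
conditional probability at least \(c_H/u\), where \(c_H>0\) does not depend on
\(T\).

Let \(E_1\subset E_0\) be the event that, in addition,
\begin{enumerate}
\item[(a)] \(\zeta\) is alive at time \(t_{\ell+1}\);
\item[(b)] every stage has at least \(H\) successful slots;
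\item[(c)] there is a path in \([1,\ell]\) from time \(t_\ell\) to time \(T\);
\item[(d)] each site of \([1,\ell]\) has at most \(2T\) firing marks in
\([0,T]\).
\end{enumerate}
Condition on \(E_0\). With probability at least \(1/u\), the seed is swept from
\((x,1)\) within time \(u\), after which \(\zeta\) agrees with the process
started from the full seed. By \eqref{eq:tails}, (a) therefore has probability
at least \(1/u-t_{\ell+1}/m_{\ell_0}\). The probability that (a) holds and (b)
fails is at most \(\ell e^{-c_Hu/8}\) for large \(T\). Condition (c) fails with
probability at most \(T/m_\ell\), and (d) with probability at most
\(\ell e^{-cT}\). By Proposition~\ref{prop:kappa}, all four error terms are
\(o(1/u)\). Hence, for large \(T\),
\[
\PP(E_1)\ge\frac{e^{-(1+\gamma)\ell_0}}{2u}.
\]

\medskip\noindent
\textbf{Step 3: Survival on \(E=E_W\cap E_1\).}
By (d), the counters in \([1,\ell]\) do not exceed \(n\) before time \(T\). All
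thresholds there are consequently at most \(\alpha H<h\). Since
\(v_0>\alpha\), every seed neuron fires once in \([0,1]\), and it has threshold
zero from then until time \(T\). Also \(V_x(1)>0\). By the observation above,
the sites occupied by \(\zeta\) have positive potential.

Suppose that \(j<\ell\) and that the neurons of \([1,j]\) have threshold zero
during \([t_j,T]\). In each successful slot of stage \(j\), neuron \(j+1\)
receives \(h\) units without being reset, and then fires. By (b),
\(K_{j+1}(t_{j+1})>H\), so its threshold is zero during \([t_{j+1},T]\). By
induction, all of \([1,\ell]\) has threshold zero during \([t_\ell,T]\).

A sweep in stage \(\ell\) meets the path in (c). This gives a path in
\([1,\ell]\) from a neuron with positive potential to time \(T\). Its endpoint
\(i\) satisfies \(V_i(T)>0=\alpha S_i^+(T)\).

\medskip\noindent
\textbf{Step 4: The probability of \(E\).}
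The events \(E_W\) and \(E_1\) are independent. If \(p\le3/4\), take \(H=2\).
Since \(W(3)<0\) forces \(W(2)=0\), Proposition~\ref{prop:walk}(i) gives
\(\pi_2(n)\ge c/b_n\). As \(I(T)\to\infty\),
\[
-\log\PP(E)\le\ell\,(I(T)+C)=(1+\varepsilon+o(1))\Phi(T).
\]
If \(p>3/4\), then \(\pi_H(n)\ge\pi_H(\infty)\), and \(\pi_H(\infty)\to q\) as
\(H\to\infty\). Harris' inequality gives
\(\pi_2(\infty)\ge\pi_2(H)\pi_H(\infty)\), which is positive for large \(H\).
Thus
\[
-\log\PP(E)\le\ell\Bigl(\log\frac1{\pi_H(\infty)}+C\varepsilon+o(1)\Bigr),
\]
with \(C\) independent of \(\varepsilon\) and \(H\). Taking \(\varepsilon\)
small, and \(H\) large in the second case, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extinction}}

Fix \(\delta\in(0,1)\). For large \(N\), define \(T_\pm\) by
\(\Phi(T_\pm)=(1\pm\delta)\log N\). Then \(\log T_\pm\le C\log N\), so the
condition \(N\ge2D+3\) holds for \(T=T_+\). Proposition~\ref{prop:upper} gives
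\[
\PP(\tau_N>T_+)\le N\,\PP(V_0(T_+)>0)\le N^{-\delta+o(1)}.
\]
For the other direction, apply Proposition~\ref{prop:lower} with \(T=T_-\) to
\(\lfloor N/\ell\rfloor\) disjoint segments of the ring. The corresponding
events are independent, and each has probability at least
\(N^{-(1-\delta^2)}\). Since \(\ell\le C\log N\), one of them occurs with
probability tending to one, and then \(\tau_N>T_-\). This proves (i). Solving
\(\Phi(T)=(1+o(1))\log N\) for \(\log T\) gives \eqref{eq:main}.

On \(\ZZ\), translation invariance gives
\(\PP(E)/\ell\le\beta(T)\le\PP(V_0(T)>0)\), so the two propositions yield the
asymptotics of \(\beta\). The bound in Proposition~\ref{prop:upper} is summable
along \(T=2^j\). By the Borel--Cantelli lemma, almost surely \(V_0(t)=0\) for
all large \(t\). This proves (ii). \qed

\section{Discussion}

Theorem~\ref{thm:adaptation} confirms the power-law adaptation suggested in
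\cite{NPS} for \(1/4<p<3/4\), with a logarithmic correction. At \(p=0.6\) the
exponent is \(0.3\), close to the fitted value \(0.3149\). The fitted exponents
increase with \(p\), however, while the asymptotic exponent decreases and
vanishes at \(p=3/4\). At that value the averaged rate tends to zero more
slowly than any power, and for \(3/4<p<1\) the rate stays bounded away from
zero. Our upper bounds concern time averages. We have not proved a matching
upper bound on \(\beta(t)\) at each fixed time.

The dependence of the extinction time on \(p\) reflects two competing effects.
A larger \(p\) makes a typical neuron, whose first reinforcement is positive,
stop sooner. This is consistent with the simulations of small rings. A larger
\(p\) also makes a negative excursion last longer once it has begun. In a large
ring the lifetime is set by the best segment, and the second effect prevails up
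to the superdiffusive regime. By \eqref{eq:main}, a network with \(3/4<p<1\)
asymptotically outlives every network with \(p\le3/4\) and the same leakage
rate.

Theorem~\ref{thm:extinction} does not cover \(\gamma\ge\gamma_c\). Its proof is
also one-dimensional, since it confines the activity between two walls. In
higher dimensions the neurons whose reinforcement tends to \(-\infty\) may
percolate, and it would be interesting to decide whether they can sustain
activity forever when \(p>3/4\).

\begin{thebibliography}{99}

\bibitem{Andre19}
M. Andr\'e, A result of metastability for an infinite system of spiking
neurons, \emph{J. Stat. Phys.} 177 (2019).

\bibitem{Andre23}
M. Andr\'e, Convergence of the temporal averages of a metastable system of
spiking neurons, \emph{Stochastic Process. Appl.} 157 (2023).

\bibitem{BB}
E. Baur and J. Bertoin, Elephant random walks and their connection to
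P\'olya-type urns, \emph{Phys. Rev. E} 94 (2016).

\bibitem{BendaHerz}
J. Benda and A. V. M. Herz, A universal model for spike-frequency adaptation,
\emph{Neural Comput.} 15 (2003).

\bibitem{Bercu}
B. Bercu, A martingale approach for the elephant random walk,
\emph{J. Phys. A} 51 (2018).

\bibitem{Bertoin}
J. Bertoin, Counting the zeros of an elephant random walk,
\emph{Trans. Amer. Math. Soc.} 375 (2022); arXiv:2105.09569.

\bibitem{dBE}
N. G. de Bruijn and P. Erd\H os, Some linear and some quadratic recursion
formulas II, \emph{Indag. Math.} 14 (1952).

\bibitem{DSW}
D. Denisov, A. Sakhanenko and V. Wachtel, First-passage times for random walks
with nonidentically distributed increments, \emph{Ann. Probab.} 46 (2018).

\bibitem{Durrett80}
R. Durrett, On the growth of one dimensional contact processes,
\emph{Ann. Probab.} 8 (1980).

\bibitem{Durrett84}
R. Durrett, Oriented percolation in two dimensions, \emph{Ann. Probab.} 12
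(1984).

\bibitem{DG}
R. Durrett and D. Griffeath, Supercritical contact processes on \(\ZZ\),
\emph{Ann. Probab.} 11 (1983).

\bibitem{DS}
R. Durrett and R. H. Schonmann, The contact process on a finite set II,
\emph{Ann. Probab.} 16 (1988).

\bibitem{Fang}
Z. Fang, How often does a critical elephant random walk return to origin,
arXiv:2406.02399.

\bibitem{FGGL}
P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach, Phase transition
for infinite systems of spiking neurons, \emph{J. Stat. Phys.} 172 (2018);
arXiv:1802.07829.

\bibitem{GL}
A. Galves and E. L\"ocherbach, Infinite systems of interacting chains with
memory of variable length: a stochastic model for biological neural nets,
\emph{J. Stat. Phys.} 151 (2013).

\bibitem{GLR}
H. Gu\'erin, L. Laulin and K. Raschel, A fixed-point equation approach for the
superdiffusive elephant random walk, arXiv:2308.14630.

\bibitem{Liggett}
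T. M. Liggett, \emph{Interacting Particle Systems}, Springer, 1985.

\bibitem{LSS}
T. M. Liggett, R. H. Schonmann and A. M. Stacey, Domination by product
measures, \emph{Ann. Probab.} 25 (1997).

\bibitem{Mohamed}
H. Mohamed, Escape times of the elephant random walk: moments, the critical
constant, and the density of the limit at the origin, arXiv:2612.09061.

\bibitem{NPS}
F. A. Najman, I. Papageorgiou and S. K. C. A. da Silveira, Spiking neural
networks with Elephant reinforcement, arXiv:2608.12839.

\bibitem{Noest}
A. J. Noest, New universality for spatially disordered cellular automata and
directed percolation, \emph{Phys. Rev. Lett.} 57 (1986).

\bibitem{Pap}
I. Papageorgiou, Elephant reinforced Galves--L\"ocherbach networks,
arXiv:2608.10183.

\bibitem{Pozzorini}
C. Pozzorini, R. Naud, S. Mensi and W. Gerstner, Temporal whitening by
power-law adaptation in neocortical neurons, \emph{Nat. Neurosci.} 16 (2013).

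\bibitem{Qin}
S. Qin, Cover times and ranges of elephant random walks, arXiv:2609.17264.

\bibitem{Romaro}
C. Romaro, F. A. Najman and M. Andr\'e, A numerical study of the time of
extinction in a class of systems of spiking neurons, arXiv:1911.02609.

\bibitem{SV1}
B. Schapira and D. Valesin, Extinction time for the contact process on general
graphs, arXiv:1509.04133.

\bibitem{SV2}
B. Schapira and D. Valesin, Exponential rate for the contact process extinction
time, arXiv:1806.04491.

\bibitem{ST}
G. M. Sch\"utz and S. Trimper, Elephants can always remember: exact long-range
memory effects in a non-Markovian random walk, \emph{Phys. Rev. E} 70 (2004).

\bibitem{Vojta}
T. Vojta, Rare region effects at classical, quantum, and non-equilibrium phase
transitions, \emph{J. Phys. A} 39 (2006); arXiv:cond-mat/0602312.

\end{thebibliography}

\end{document}
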